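# How Much Can Sampling Speed Up Scale Invariant Power Iteration? Tight Bounds for Smooth Convex Components of Degree Two, and a Guarantee for KL-divergence NMF

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the dimension-free oracle complexity of normalized finite-sum scale invariant problems whose $n$ components are convex, have degree two and have $\kappa$-Lipschitz gradients. The task is to find an $\epsilon$-stationary point on the sphere whose value is at most a small fixed tolerance below the initial value. Deterministic algorithms need $\Theta(n/\epsilon^2)$ component gradients, so scale invariant power iteration is optimal among them. Randomized algorithms need $\Theta(\epsilon^{-2}\min\{n,\sqrt{n\kappa},\kappa/\epsilon\})$. A variance-reduced power iteration attains this bound from any starting point and without an eigen-gap.

We also give a stochastic multiplicative update for the full nonconvex Kullback–Leibler nonnegative matrix factorization problem. Consider normalized data with $n$ nonzeros, $d$ unknowns and any positive start with divergence at most $\Delta$, where $\Delta\ge1$. With high probability, the update makes the $\ell_1$ complementarity residual at most $\epsilon$ after $\tilde O(\Delta\epsilon^{-2}\min\{n,\sqrt{nd},d/\epsilon\})$ entry evaluations. No smoothness or conditioning assumption is needed.

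## 1 Introduction

This paper concerns the finite-sum scale invariant problem

$$\max\ f(x)=\frac1n\sum_{i=1}^n f_i(x)\quad\text{subject to}\quad x\in\partial\mathcal B_d=\{x\in\mathbb R^d:\|x\|=1\}.\tag{1}$$

The components either satisfy $f_i(cx)=|c|^pf_i(x)$ for a common degree $p$, or change by a common multiple of $\log|c|$ under scaling. Unmarked norms are Euclidean. Examples include principal component analysis (PCA), its $L_p$ variants, and the subproblems of Kullback–Leibler nonnegative matrix factorization (KL-NMF).

Kim, Kim and Klabjan [11] proposed to solve (1) by scale invariant power iteration (SCI-PI), the map $x\mapsto\nabla f(x)/\|\nabla f(x)\|$. In [12] they gave a variance-reduced version and proved linear convergence near a local maximum with an eigen-gap. They also observed that it often outruns full-batch methods on KL-NMF. Their theorem is local and does not cover the alternating scheme used in the experiments. It therefore leaves open when sampling helps on (1), by how much, and whether a gain can be proved for KL-NMF itself.

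To make the first two questions precise, put

$$\lambda(x)=x^T\nabla f(x),\qquad R(x)=\nabla f(x)-\lambda(x)x.$$

For $\kappa\ge1$, let $\mathcal F(n,\kappa)$ contain all instances, in all dimensions, with the following properties:

- each $f_i$ is convex and satisfies $f_i(cx)=c^2f_i(x)$;
- each $\nabla f_i$ is $\kappa$-Lipschitz;
- $\lambda(x)\le1$ on the sphere.

The last condition fixes the scale. For PCA with $f_i(x)=(a_i^Tx)^2/2$ and top eigenvalue one, we have $\kappa=\max_i\|a_i\|^2$.

This class is a normal form for the smooth problems of [12]. Suppose the components are twice continuously differentiable near the sphere. Replacing $f_i$ by $\|x\|^2(f_i(x/\|x\|)+\sigma)$ adds a constant on the sphere and makes $f_i$ convex for large $\sigma$. After rescaling, the instance lies in $\mathcal F(n,\kappa)$ for some $\kappa$.

An algorithm receives a unit vector $x_0$ and may query pairs $(i,x)$ to obtain $f_i(x)$ and $\nabla f_i(x)$. It must return an *$(\epsilon,\delta)$-solution*, meaning a unit vector $x$ with

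$$\|R(x)\|\le\epsilon,\qquad f(x)\ge f(x_0)-\delta.$$

The second condition prevents an algorithm from answering with a much worse point, such as a minimizer. Let $\mathsf N_{\rm det}$ be the least query budget with which a deterministic algorithm succeeds on every instance in $\mathcal F(n,\kappa)$ and every $x_0$. Define $\mathsf N_{\rm rand}$ likewise for randomized algorithms with success probability at least $2/3$.

**Theorem 1.** *There are absolute constants $\epsilon_0,\delta_0,c,C>0$ such that, for all $n\ge1$, $\kappa\ge1$, $0<\epsilon\le\epsilon_0$ and $0<\delta\le\delta_0$,*

$$\frac{cn}{\epsilon^2}\le\mathsf N_{\rm det}\le\frac{Cn}{\epsilon^2}$$

*and*

$$\frac{c}{\epsilon^2}\min\Big\{n,\sqrt{n\kappa},\frac\kappa\epsilon\Big\}\le\mathsf N_{\rm rand}\le\frac C{\epsilon^2}\min\Big\{n,\sqrt{\frac{n\kappa}\delta},\frac\kappa{\delta\epsilon}\Big\}.$$

For fixed $\delta$ the bounds match, and there are three regimes.

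| Sample size | Randomized complexity | Gain over the best deterministic method |
|---|---|---|
| $n\le\kappa$ | $n/\epsilon^2$ | constant |
| $\kappa\le n\le\kappa/\epsilon^2$ | $\sqrt{n\kappa}/\epsilon^2$ | $\sqrt{n/\kappa}$ |
| $n\ge\kappa/\epsilon^2$ | $\kappa/\epsilon^3$ | $n\epsilon/\kappa$ |

The deterministic upper bound is the ascent argument of Journée et al. [9]. The randomized one uses the recursive estimator of SARAH and SPIDER [17, 6], which has also been applied on manifolds [22] and to difference-of-convex programs [16]. The usual analysis treats $\kappa$ as a two-sided curvature bound and gives $O(n+\kappa\sqrt n/\epsilon^2)$. We save a factor $\sqrt\kappa$ in the main term by charging the variance to the extra ascent that convexity provides. Condat and Richtárik [5] use a related cocoercivity argument for the opposite sign of curvature, namely the minimization of weakly convex components.

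Lower bounds for unconstrained nonconvex problems appear in [4, 6, 23, 1]. Peng, Tang and Jia [18] recently obtained the optimal $\sqrt n$ dependence under individual smoothness. Two obstacles arise in our setting. The components must be convex, although we maximize them. The whole construction must also fit on the unit sphere, whereas the instance of [6], with unit smoothness and unit initial gap, has its solutions at distance of order $n^{1/4}$.

Our construction draws on several existing ideas. We use randomly oriented chains and resisting oracles as in [20, 4], and we spread each link over all components as in [18]. Wu et al. [21] also disclose one vector of a random frame per component query. We add a chain that erases its own past and a convexification that is invisible in the average.

The contributions are as follows.

- We give a stochastic power iteration that attains the upper bound of Theorem 1. Its analysis covers every degree $p\ge1$ under convexity and a mean-square smoothness condition.
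- We prove matching lower bounds on $\mathcal F(n,\kappa)$ for all deterministic and all randomized algorithms. The hard instances have dimension polynomial in $n$ and $1/\epsilon$.
- We give a stochastic KL-NMF algorithm that is monotone with high probability. For the complementarity residual, its bound improves on the full-batch EM bound by a factor of order $\sqrt{n/d}$ or more when $n\ge d$, up to logarithms.

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 contains the lower bounds, and Section 5 treats KL-NMF. The proofs are collected in the appendix.

## 2 Algorithm

Both of our algorithms use the same estimator. Let $G=\sum_i\pi_iG_i$ be a weighted average of $n$ vector fields. Given a parameter $A\ge1$ and a restart batch size $B\le n$, set the epoch length and the inner batch size to

$$m=\big\lceil\sqrt{B/A}\,\big\rceil,\qquad s=\lceil Am\rceil.$$

Along a sequence $x_0,x_1,\ldots$, define

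$$g_t=\begin{cases}G(x_t)&\text{if }m\mid t\text{ and }B=n,\\ B^{-1}\sum_{i\in S_t}G_i(x_t)&\text{if }m\mid t\text{ and }B<n,\\ g_{t-1}+s^{-1}\sum_{i\in S_t}\big[G_i(x_t)-G_i(x_{t-1})\big]&\text{otherwise.}\end{cases}\tag{2}$$

Here $S_t$ consists of $B$, respectively $s$, fresh independent draws from $\pi$.

If $m\le T$, the first $T$ estimates cost at most

$$8T\min\{B,\sqrt{AB}\}\tag{3}$$

component evaluations. Indeed, if $B\le A$ then $m=1$ and the cost is $TB$. Otherwise the restarts cost at most $2TB/m\le2T\sqrt{AB}$, and the other steps cost at most $2sT\le6T\sqrt{AB}$.

For problem (1) we take uniform weights and $G_i=\nabla f_i$.

> **Algorithm 1: Recursive SCI-PI**
>
> **Parameters:** $T=\lceil45/\epsilon^2\rceil$, $A=80\kappa/\delta$, $B=\min\{n,\lceil AT\rceil\}$.
>
> For $t=0,\ldots,T-1$:
>
> 1. Compute $g_t$ by (2).
> 2. Set $x_{t+1}=(x_t+g_t)/\|x_t+g_t\|$, or $x_{t+1}=x_t$ if the denominator is zero.
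>
> Return $x_\tau$, where $\tau$ is uniform on $\{0,\ldots,T-1\}$.

The step does not shrink with $n$, $\kappa$ or $\epsilon$. The number of iterations is therefore of the same order as in the bound for full-batch SCI-PI.

## 3 Convergence Analysis

Write $D(y,x)=f(y)-f(x)-\nabla f(x)^T(y-x)$. The analysis needs less than membership in $\mathcal F(n,\kappa)$.

**Assumption A.** The components are differentiable away from the origin. The average $f$ is convex and scale invariant of degree $p\ge1$, with $\lambda\le1$ on the sphere. For some $\kappa\ge1$ and all unit $x,y$,

$$\frac1n\sum_i\|\nabla f_i(x)\|^2\le\kappa,\qquad\frac1n\sum_i\|\nabla f_i(y)-\nabla f_i(x)\|^2\le2\kappa D(y,x).\tag{4}$$

**Lemma 2.** *Every instance in $\mathcal F(n,\kappa)$ satisfies Assumption A.*

Let $e_t=g_t-\nabla f(x_t)$ and $D_t=D(x_{t+1},x_t)\ge0$. We begin with a single iteration.

**Lemma 3.** *Under Assumption A, every run of Algorithm 1 satisfies*

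$$f(x_{t+1})-f(x_t)\ge\tfrac14\|R(x_t)\|^2+D_t-2\|e_t\|^2.$$

The term $D_t$ is normally discarded. We keep it because, by (4), a step that adds much variance to the estimator also gains much in the objective.

**Lemma 4.** *Under Assumption A, for $\epsilon,\delta\in(0,1]$, Algorithm 1 satisfies*

$$\sum_{t<T}E\|e_t\|^2\le\frac\delta{25},\qquad\sum_{t<T}E\|R(x_t)\|^2\le\frac92.$$

**Theorem 5.** *Under Assumption A, for $\epsilon,\delta\in(0,1]$ and any unit $x_0$, Algorithm 1 returns an $(\epsilon,\delta)$-solution with probability at least $4/5$. The number of component gradients it uses is*

$$O\Big(\frac1{\epsilon^2}\min\Big\{n,\sqrt{\frac{n\kappa}\delta},\frac\kappa{\delta\epsilon}\Big\}\Big).$$

## 4 Lower Bounds

From now on, $C$ denotes an absolute constant that may change from line to line.

### 4.1 The hard instance

The construction has an integer width $b\ge1$ and two scales, $0<h\le h_0$ and $0<r\le r_0$. The absolute constants $c_0,h_0\in(0,1)$ are fixed in the proof of Lemma 7, and $r_0=\sqrt{c_0}/2$. Put

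$$L=\Big\lfloor\frac{c_0}{hr^2}\Big\rfloor,\qquad w=\frac r{\sqrt b},\qquad\rho=\frac wh,\qquad\theta=\frac{hw}{12},\qquad\mu=bh^2=\frac{r^2}{\rho^2}.$$

We use three smooth nondecreasing functions on $\mathbb R$. The first two are fixed once and for all.

- The step $\Gamma$ equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$.
- The ramp $\psi$ takes values in $[0,4]$, equals $2+s$ on $[-1,1]$, and has zero derivative outside $[-2,2]$.
- The function $\omega$ vanishes on $(-\infty,\theta]$ and satisfies $\omega''(s)=\Gamma(s/(2\theta))$.

Integration and convexity give

$$(s-2\theta)_+\le\omega'(s)\le s_+,\qquad\tfrac12(s-2\theta)_+^2\le\omega(s)\le\tfrac12s_+^2,\qquad\omega'(s)^2\le2\omega(s)\le2s\,\omega'(s).\tag{5}$$

Split $\mathbb R^d$ into orthogonal subspaces $E_1,\ldots,E_b$, with orthogonal projections $P_1,\ldots,P_b$. In each $E_j$ choose orthonormal vectors $u_{0,j},\ldots,u_{L,j}$, and let $z_{l,j}=u_{l,j}^Tx$. We call $z_l=(z_{l,j})_{j\le b}$ *layer $l$*. The starting point is $x_0=b^{-1/2}\sum_ju_{0,j}$.

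For $0\le l\le L$ define

$$Q_l=\sum_j\omega(z_{l,j}),\qquad\varphi_l=\frac1b\sum_j\Gamma\Big(\frac{z_{l,j}}w\Big),\qquad\gamma_l=\Gamma(\varphi_{l-1})+\Gamma\Big(\frac{Q_l}{r^2}\Big),$$

with $\varphi_{-1}=0$. The gate $\gamma_l$ opens when most of the preceding layer is occupied, or when layer $l$ itself has enough mass. With weights $a_l=1+l/(10L)$, set

$$\Pi_l=\frac{hr^2\gamma_l}b\sum_j\psi\Big(\frac{z_{l,j}}w\Big),\qquad\Pi=\sum_l\Pi_l,\qquad\Phi=\sum_la_lQ_l+\Pi.$$

The term $\Pi$ pushes mass into open layers. Because the weights increase, the sphere constraint drains the earlier layers. Only $O(r^{-2})$ gates can be open at once, yet the chain has length of order $1/(hr^2)$.

We distribute $\Phi$ among $b$ functions with average $\Phi$:

$$\Phi_i=\Phi+r^2\sum_l\gamma_l\Big[\psi\Big(\frac{z_{l,i}}\rho\Big)-\frac1b\sum_j\psi\Big(\frac{z_{l,j}}\rho\Big)\Big].$$

It remains to make these functions scale invariant and convex. Let $Q=\sum_lQ_l$ and $\chi=\Gamma(2Q)$. For a function $\Psi$, put $\Psi^\sharp(0)=0$ and

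$$\Psi^\sharp(x)=\|x\|^2\Big[(\chi\Psi)\Big(\frac x{\|x\|}\Big)+(\chi\Psi)\Big(-\frac x{\|x\|}\Big)\Big].$$

The hard components for randomized algorithms are

$$f_i(x)=c_1\big[\Phi_i^\sharp(x)+C_1\|x\|^2+C_1\mu\|P_ix\|^2\big],\qquad1\le i\le b.\tag{6}$$

The last term gives component $i$ large curvature on $E_i$. Its average over $i$ is $C_1h^2\|x\|^2$, which is constant on the sphere.

For deterministic algorithms we take $b=1$ and use

$$f_i(x)=c_1\Big[\Big(\sum_l(a_lQ_l+\beta_{l,i}\Pi_l)\Big)^{\sharp}(x)+C_1\|x\|^2\Big],\qquad1\le i\le n,\tag{7}$$

where $\beta_{l,i}\in[0,2]$ and $n^{-1}\sum_i\beta_{l,i}=1$ for each $l$. In both families, the average equals $c_1\Phi^\sharp$ plus a constant on the sphere.

### 4.2 Properties of the instance

**Lemma 6.** *There are absolute constants $c_1\in(0,1]$ and $C_1$ such that (6) belongs to $\mathcal F(b,\max\{1,\mu\})$ and (7) belongs to $\mathcal F(n,1)$.*

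The next lemma shows that every solution must involve the last layer.

**Lemma 7.** *The constants $c_0,h_0$ can be chosen so that $\Phi^\sharp(x_0)\ge0.49$ and the following holds. If a unit vector $x$ satisfies $\Phi^\sharp(x)\ge0.45$ and $|z_{L,j}|\le\theta$ for all $j$, then*

$$\|(I-xx^T)\nabla\Phi^\sharp(x)\|>hr/8.$$

On the other hand, a query to (6) discloses at most one new direction.

**Lemma 8.** *Let $1\le k\le L$ and $J\subset\{1,\ldots,b\}$ with $|J|\le b/2$. Put*

$$\mathcal K=\{(l,j):l<k\}\cup\{(k,j):j\in J\}.$$

*Suppose a unit vector $x$ has $|z_{l,j}|<\theta$ for all $(l,j)\notin\mathcal K$. Then, in a neighborhood of $x$, the function $f_i$ in (6) is unchanged when every $u_{l,j}$ with $(l,j)\notin\mathcal K\cup\{(k,i)\}$ is replaced by zero.*

Crossing a layer thus takes more than $b/2$ queries. With $\epsilon$ of order $hr$, the total is of order $bL$, that is, $bh/\epsilon^2$. Optimizing $b$ and $h$ gives the lower bounds.

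**Theorem 9.** *There are absolute constants $\epsilon_0,\delta_0,c>0$ such that the following holds for $n\ge1$, $\kappa\ge1$, $0<\epsilon\le\epsilon_0$ and $0\le\delta\le\delta_0$.*

1. *For every randomized algorithm with at most $c\epsilon^{-2}\min\{n,\sqrt{n\kappa},\kappa/\epsilon\}$ queries, there are an instance in $\mathcal F(n,\kappa)$ and a starting point on which it returns an $(\epsilon,\delta)$-solution with probability at most $1/10$.*
2. *Every deterministic algorithm with at most $cn/\epsilon^2$ queries fails on some instance in $\mathcal F(n,1)$ and some starting point.*

## 5 Application: KL-divergence NMF

Let $V\in\mathbb R_+^{N\times M}$ have $n$ nonzero entries. We delete its zero rows and columns and scale it so that $\sum_{ij}V_{ij}=1$. KL-NMF minimizes

$$D_{KL}(V\|WH)=\sum_{ij}\Big[V_{ij}\log\frac{V_{ij}}{(WH)_{ij}}-V_{ij}+(WH)_{ij}\Big]$$

over $W\in\mathbb R_+^{N\times K}$ and $H\in\mathbb R_+^{K\times M}$. In this section $d=(N+M)K$ is the number of unknowns. We keep $Z=\sum_{ij}(WH)_{ij}$ equal to one, which is the optimal overall scale.

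We measure stationarity by the complementarity residual

$$\operatorname{Res}(W,H)=\sum_{ik}\Big|W_{ik}\frac{\partial D_{KL}}{\partial W_{ik}}\Big|+\sum_{kj}\Big|H_{kj}\frac{\partial D_{KL}}{\partial H_{kj}}\Big|.$$

It is unchanged when a column of $W$ and the matching row of $H$ are rescaled reciprocally. For positive factors it vanishes exactly at stationary points. A small residual does not certify the sign of the gradient at entries close to zero.

The derivatives of this objective are unbounded, so Theorem 5 gives no uniform guarantee for it. We work instead in logarithmic coordinates. There $\log(WH)_{ij}$ is convex, and bounded multiplicative steps change its gradient by a universally bounded amount.

Let $\sigma_{ij}(W,H)\in\mathbb R^d$ have the value $W_{ik}H_{kj}/(WH)_{ij}$ in the positions of $W_{ik}$ and $H_{kj}$ for each $k$, and zero elsewhere. Let $q(W,H)\in\mathbb R^d$ have entries $W_{ik}\sum_jH_{kj}$ and $H_{kj}\sum_iW_{ik}$. Then

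$$\operatorname{Res}(W,H)=\Big\|q-\sum_{ij}V_{ij}\sigma_{ij}\Big\|_1.$$

We estimate the sum by (2), with weights $V_{ij}$ and vector fields $\sigma_{ij}$.

> **Algorithm 2: Recursive multiplicative update**
>
> **Input:** positive $W,H$ with $Z=1$; a bound $\Delta\ge\max\{1,D_{KL}(V\|WH)\}$; and $\epsilon,\alpha\in(0,1)$.
>
> **Parameters:** $T=\lceil32\Delta/\epsilon^2\rceil+1$, $\bar d=d+\log(T/\alpha)$, $A=256\bar d$, $B=\min\{n,\lceil A/\epsilon^2\rceil\}$.
>
> For $t=0,\ldots,T-1$:
>
> 1. Compute $g_t$ by (2), and set $\hat g_t=q(W,H)-g_t$.
> 2. If $\|\hat g_t\|_1\le3\epsilon/4$, return $(W,H)$.
> 3. Multiply $(W,H)$ entrywise by $\exp(-\frac\epsilon8\operatorname{sign}\hat g_t)$, then divide $W$ by the new value of $Z$.

**Theorem 10.** *For every such $V$, every $K$ and every input as above, the following holds with probability at least $1-\alpha$. Each update of Algorithm 2 decreases $D_{KL}(V\|WH)$ by at least $\epsilon^2/32$, and the algorithm returns factors with $\operatorname{Res}(W,H)\le\epsilon$. The number of arithmetic operations is*

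$$O\Big(n+\frac{K\Delta}{\epsilon^2}\min\Big\{n,\sqrt{n\bar d},\frac{\bar d}\epsilon\Big\}\Big).$$

If the entries of each initial factor are within a constant ratio of one another, one may take $\Delta=\log(NM)+O(1)$. The bound then depends only on $N,M,K,n,\epsilon$ and $\alpha$.

### 5.1 Related Algorithms

*Multiplicative updates and EM.* A full-batch update [14] costs $O(nK)$ operations. For EM in an exponential family, Kunstner, Kumar and Schmidt [13] show that one of the first $T$ steps has complete-data KL divergence at most $\Delta/T$ between consecutive models. By Pinsker's inequality, this gives $\operatorname{Res}\le\epsilon$ in $O(nK\Delta/\epsilon^2)$ operations. Theorem 10 improves that bound when $n\gg\bar d$. The improvement concerns $\operatorname{Res}$ only, since the KL criterion of [13] is stronger.

*Stochastic updates.* Serizel et al. [19] study mini-batch multiplicative updates empirically. Rates for variance-reduced EM are proved in [10, 7]. They involve Lipschitz and curvature constants over the parameter set, and these are not uniformly bounded for unregularized KL-NMF.

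*Sign methods.* Sign steps and their variance-reduced versions are analyzed in [2, 8]. The $\ell_\infty$ smoothness of log-sum-exp was used for model fitting in [3]. Algorithm 2 combines these ideas in coordinates where the constants do not depend on the data.

## 6 Final Remarks

For smooth convex components of degree two and a fixed value tolerance, the worst-case benefit of sampling is $\max\{1,\sqrt{n/\kappa},n\epsilon/\kappa\}$, up to constants. Power iterations attain both the deterministic and the randomized optimum.

The lower bounds use high-dimensional nonquadratic instances, so they do not limit algorithms for special cases such as PCA. We have not determined the sharp dependence on $\delta$ or proved matching bounds for other degrees. We also do not claim that Theorem 10 is optimal. All comparisons here are between worst-case guarantees, and we report no experiments.

## Appendix A: Proofs

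### Proof of Lemma 2

A convex function on $\mathbb R^d$ with $\kappa$-Lipschitz gradient satisfies [15, Theorem 2.1.5]

$$\|\nabla f_i(y)-\nabla f_i(x)\|^2\le2\kappa\big[f_i(y)-f_i(x)-\nabla f_i(x)^T(y-x)\big].$$

Averaging over $i$ gives the second inequality in (4). For the first, take $x=0$, where $f_i$ and $\nabla f_i$ vanish. Euler's identity then gives

$$\frac1n\sum_i\|\nabla f_i(y)\|^2\le2\kappa f(y)=\kappa\lambda(y)\le\kappa.\qquad∎$$

### Proof of Lemma 3

Write $x=x_t$, $y=x_{t+1}$ and $e=e_t$. Since $f$ is even and convex with $f(0)=0$, it is nonnegative. Since $\lambda=pf$, we have $f\le1/p$ on the sphere. For any unit $v$, convexity gives

$$\nabla f(x)^Tv\le f(v)+(p-1)f(x)\le1.$$

Hence $\|\nabla f(x)\|\le1$, and $G=x+\nabla f(x)$ satisfies $1\le G^Tx\le\|G\|\le2$.

The update satisfies $\|G+e\|\,y=G+e$, including when $G+e=0$. By the triangle inequality, $\big\|\,\|G\|y-G\big\|\le2\|e\|$. Therefore

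$$G^Ty=\|G\|-\frac{\big\|\,\|G\|y-G\big\|^2}{2\|G\|}\ge\|G\|-2\|e\|^2.$$

Also,

$$\|G\|-G^Tx=\frac{\|R(x)\|^2}{\|G\|+G^Tx}\ge\frac14\|R(x)\|^2.$$

The lemma now follows from

$$f(y)-f(x)-D(y,x)=G^T(y-x)+(1-x^Ty)\ge G^T(y-x).\qquad∎$$

### Proof of Lemma 4

Let $\mathcal E$, $\mathcal D$ and $\mathcal R$ be the sums over $t<T$ of $E\|e_t\|^2$, $ED_t$ and $E\|R(x_t)\|^2$. All three are finite. Summing Lemma 3 and using $0\le f\le1$ gives

$$\mathcal D+\mathcal R/4\le1+2\mathcal E.\tag{8}$$

At a restart, either $e_t=0$ or $E\|e_t\|^2\le\kappa/B\le\kappa/(AT)$. At any other time, condition on the history before $S_t$ is drawn. Then $e_t-e_{t-1}$ has mean zero and, by (4), second moment at most $2\kappa D_{t-1}/s$. Each increment contributes to at most $m$ errors. Using (8) and $\delta\le1$, we obtain

$$\mathcal E\le\frac\kappa A+\frac{2\kappa m}s\mathcal D\le\frac\delta{80}+\frac\delta{40}(1+2\mathcal E)\le\frac{3\delta}{80}+\frac{\mathcal E}{20}.$$

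Thus $\mathcal E\le3\delta/76\le\delta/25$. Substituting in (8) gives $\mathcal R\le9/2$. ∎

### Proof of Theorem 5

By Lemma 4 and Markov's inequality,

$$P\big(\|R(x_\tau)\|>\epsilon\big)\le\frac9{2T\epsilon^2}\le\frac1{10},\qquad P\Big(2\sum_{t<T}\|e_t\|^2>\delta\Big)\le\frac2{25}.$$

Outside the second event, Lemma 3 gives $f(x_t)\ge f(x_0)-\delta$ for every $t$. The success probability is therefore at least $4/5$.

Since $m\le\lceil\sqrt{T+1}\rceil\le T$, the cost bound (3) applies. Substituting $B\le\min\{n,2AT\}$ completes the proof. ∎

### Proof of Lemma 6

Fix a unit vector $x$ and let

$$\mathcal A=\{l:\varphi_{l-1}>1/2\ \text{ or }\ Q_l>r^2/2\}.$$

For $l\notin\mathcal A$, the gate $\gamma_l$ and its derivatives vanish at $x$. If $\varphi_{l-1}>1/2$, more than $b/2$ coordinates of $z_{l-1}$ exceed $w/2$, so $\|z_{l-1}\|^2\ge r^2/8$. If $Q_l>r^2/2$, then $\|z_l\|^2\ge r^2$. Hence

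$$|\mathcal A|\le9/r^2.\tag{9}$$

Say that a function $G$ is *controlled* by a seminorm $\mathsf n$ if, for all $v$,

$$|G(x)|\le C,\qquad|\nabla G(x)^Tv|\le C\mathsf n(v),\qquad|v^T\nabla^2G(x)v|\le C\mathsf n(v)^2.$$

This property is preserved by sums and products of a bounded number of functions, and by composition with $\Gamma$.

**Step 1: one layer.** Write $v_{l,j}=u_{l,j}^Tv$, set $v_{-1}=0$, and put

$$\mathsf n_l(v)^2=\big(\|v_{l-1}\|^2+\|v_l\|^2\big)/r^2.$$

Recall that $bw^2=r^2$ and $\rho\ge w$. By Cauchy–Schwarz, $\varphi_{l-1}$ and the averages over $j$ of $\psi(z_{l,j}/w)$ and $\psi(z_{l,j}/\rho)$ are controlled by $\mathsf n_l$.

The same holds for $\Gamma(Q_l/r^2)$. Its derivatives vanish unless $Q_l\le r^2$. In that case (5) gives $|\nabla Q_l^Tv|\le\sqrt2\,r\|v_l\|$, while $0\le v^T\nabla^2Q_lv\le\|v_l\|^2$ always holds.

Thus $\gamma_l$ and $\Pi_l/(hr^2)$ are controlled by $\mathsf n_l$. Only $\Pi_l$ and $\Pi_{l+1}$ depend on $z_l$. Together with (9), this gives three bounds that we also use in the next proof:

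$$0\le\Pi\le72h,\qquad\|\nabla\Pi\|\le Ch,\qquad\|\nabla_{z_l}\Pi\|\le Chr.\tag{10}$$

The remaining factor $\psi(z_{l,i}/\rho)$ is controlled by $(\sqrt\mu/r)\,|v_{l,i}|\,\mathbf 1\{|z_{l,i}|\le2\rho\}$.

**Step 2: all layers.** Define the norm

$$\|v\|_*^2=\|v\|^2+\mu\sum_{l\in\mathcal A,\ |z_{l,i}|\le2\rho}v_{l,i}^2.$$

By orthonormality and (9),

$$\|v\|_*^2\le\|v\|^2+\mu\|P_iv\|^2,\qquad\|x\|_*^2\le1+4\mu\rho^2|\mathcal A|\le37.\tag{11}$$

Suppose functions $G_l$ are controlled by seminorms $\mathsf n'_l$ with a common constant. By (9) and Cauchy–Schwarz, $r^2\sum_{l\in\mathcal A}G_l$ is controlled by $r\big(\sum_{l\in\mathcal A}(\mathsf n'_l)^2\big)^{1/2}$. Step 1 therefore shows that the gated sums in $\Phi_i$ are controlled by $\|\cdot\|_*$.

By (5), the functions $Q$ and $\sum_la_lQ_l$ are controlled by $\|\cdot\|$. It follows that $\chi\Phi_i$ is controlled by $\|\cdot\|_*$.

**Step 3: homogenization.** The curve $y(t)=(x+tv)/\|x+tv\|$ satisfies

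$$y'(0)=v-(x^Tv)x,\qquad y''(0)=-2(x^Tv)v+\big(3(x^Tv)^2-\|v\|^2\big)x.$$

By (11), $\|y'(0)\|_*\le C\|v\|_*$ and $\|y''(0)\|_*\le C\|v\|_*^2$. Differentiate $\|x+tv\|^2(\chi\Phi_i)(y(t))$ twice, and apply the same argument at $-x$. This gives

$$|v^T\nabla^2\Phi_i^\sharp(x)v|\le C\big(\|v\|^2+\mu\|P_iv\|^2\big).$$

By homogeneity, the bound holds at every $x\ne0$.

For a large absolute $C_1$, the bracket in (6) therefore has Hessian between $0$ and $C(1+\mu)I$ away from the origin. It is continuously differentiable at the origin, so it is convex with a $C(1+\mu)$-Lipschitz gradient. It is even and has degree two. Its average over $i$ is at most $C$ on the sphere, because $\mu/b=h^2\le1$. A small absolute $c_1$ completes the proof for (6).

For (7), the same argument applies with $\|\cdot\|$ in place of $\|\cdot\|_*$. We choose $c_1$ and $C_1$ to serve both families. None of these constants depends on $c_0$ or $h_0$. ∎

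### Proof of Lemma 7

Choose $h_0$ so that (10) gives $\Pi\le0.01$ and $\|\nabla\Pi\|\le0.15$ on the sphere. In particular, take $h_0\le1/7200$. By (5),

$$Q(x_0)\ge\tfrac12(1-hr/6)^2\ge0.49.$$

Thus $\chi(x_0)=1$ and $\Phi^\sharp(x_0)\ge0.49$.

Now let $x$ be as in the statement. Since $Q(x)+Q(-x)\le1/2$, at most one of $\chi(x)$ and $\chi(-x)$ is nonzero. The hypotheses and the conclusion are invariant under $x\mapsto-x$, so we may assume $\chi(-x)=0$. Then $\Phi(x)\ge0.45$, and

$$Q(x)\ge(0.45-0.01)/1.1=0.4.\tag{12}$$

Consequently $Q(-x)\le0.1$, and $\Phi^\sharp=\Phi$ on a neighborhood of $x$ in the sphere.

Put $\nu=x^T\nabla\Phi(x)$ and $G=\nabla\Phi(x)-\nu x$. We must show that $\|G\|>hr/8$, so suppose that $\|G\|\le hr/8$. By (5) and (12), $\nu\ge Q-\|\nabla\Pi\|\ge1/4$. The component of $G$ along $u_{l,j}$ is

$$G_{l,j}=a_l\omega'(z_{l,j})-\nu z_{l,j}+\partial_{l,j}\Pi.$$

All factors in $\Pi$ are nonnegative and nondecreasing in every coordinate. Hence

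$$\partial_{l,j}\Pi\ge hw\,\gamma_l\,\psi'(z_{l,j}/w)\ge0.$$

**Step 1: if $a_l\ge\nu-h/2$, then $\gamma_l<1$.** Suppose instead that $\gamma_l\ge1$ for such a layer. Consider a coordinate with $z_{l,j}<w$.

- If $0\le z_{l,j}<w$, then $G_{l,j}\ge(a_l-\nu)z_{l,j}-3\theta+hw\ge hw/4$.
- If $-w\le z_{l,j}<0$, then $G_{l,j}\ge hw$.
- If $z_{l,j}<-w$, then $G_{l,j}\ge\nu w\ge hw/4$.

There are therefore at most $(hr/8)^2/(hw/4)^2=b/4$ such coordinates, and so $\varphi_l\ge3/4$. If $l<L$, this gives $\gamma_{l+1}\ge1$. Since $a_{l+1}\ge a_l$, the argument repeats until it yields $\varphi_L\ge3/4$. But $|z_{L,j}|\le\theta<w/2$ forces $\varphi_L=0$. This proves the claim.

For these layers we thus have $Q_l<r^2$. Writing $z_l^+$ for the positive part of $z_l$, we get from (5)

$$\|z_l^+\|\le\sqrt{2Q_l}+2\theta\sqrt b\le2r.\tag{13}$$

**Step 2: the total mass is too small.** For any layer and any coordinate with $z_{l,j}>0$, (5) gives

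$$|a_l-\nu|\,z_{l,j}\le|G_{l,j}|+\partial_{l,j}\Pi+3\theta.$$

Taking norms and using (10), we obtain $|a_l-\nu|\,\|z_l^+\|\le Chr$. Use this bound when $|a_l-\nu|>h/2$, and (13) otherwise. For every $l$, this yields

$$\|z_l^+\|\le\frac{Cr}{1+|a_l-\nu|/h}.$$

The weights are spaced $1/(10L)$ apart. For each integer $k\ge0$, at most $2(10hL+1)$ layers therefore satisfy $kh\le|a_l-\nu|<(k+1)h$. Summing over $k$ gives

$$2Q\le\sum_l\|z_l^+\|^2\le Cr^2(hL+1)\le2Cc_0.$$

Here $C$ does not depend on $c_0$. For small $c_0$, this contradicts (12). ∎

### Proof of Lemma 8

The hypothesis is an open condition and is invariant under $x\mapsto-x$. It therefore suffices to check that $\chi\Phi_i$ is unchanged at every point that satisfies it.

For $|s|<\theta$ we have $\omega(s)=\Gamma(s/w)=0$. Coordinates outside $\mathcal K$ thus do not affect any $Q_l$, $\varphi_l$ or $\gamma_l$, or the cutoff $\chi$. Moreover, $\varphi_k\le|J|/b\le1/2$, and $Q_l=\varphi_l=0$ for $l>k$. Hence $\gamma_l=0$ for all $l>k$.

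It remains to consider $z_{k,j}$ with $j\notin J\cup\{i\}$. It enters $\Phi_i$ only through

$$\frac{r^2\gamma_k}b\Big[h\psi\Big(\frac{z_{k,j}}w\Big)-\psi\Big(\frac{z_{k,j}}\rho\Big)\Big].$$

Both arguments lie in $[-1,1]$, and $h/w=1/\rho$. The bracket is therefore the constant $2h-2$. ∎

### Proof of Theorem 9

Set $A_0=16/(c_1r_0)$, $\epsilon_0=h_0/A_0$ and $\delta_0=c_1/50$. In both parts we choose $h\in[A_0\epsilon,h_0]$ and put

$$r=\frac{16\epsilon}{c_1h}\le r_0.$$

Since $c_0/(hr^2)\ge4$, we have

$$L-1\ge\frac{c_0}{2hr^2}=\frac{c_0c_1^2}{512}\cdot\frac h{\epsilon^2}.\tag{14}$$

On the sphere, our objectives will have the form $f=\xi c_1\Phi^\sharp+\text{const}$ with $\xi\in[1/2,1]$. Suppose a unit vector $x$ has $|z_{L,j}|\le\theta$ for all $j$. By Lemma 7, either $f(x)<f(x_0)-\delta_0$ or $\|R(x)\|>c_1hr/16=\epsilon$. Such a vector is therefore not a solution.

**Randomized algorithms.** Let $y=h_0/(A_0\epsilon)\ge1$, and choose

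$$b=\min\{n,\lfloor\kappa y^2\rfloor\},\qquad h=h_0\min\{1,\sqrt{\kappa/b}\}.$$

Then $h\ge h_0/y=A_0\epsilon$, $\mu\le\kappa$, and

$$bh\ge\frac{h_0}2\min\{n,\sqrt{n\kappa},\kappa y\}.\tag{15}$$

Repeat each function in (6) exactly $\lfloor n/b\rfloor$ times, and let the remaining components be zero. By Lemma 6, this instance lies in $\mathcal F(n,\kappa)$, with $\xi=b\lfloor n/b\rfloor/n\in[1/2,1]$.

By (14) and (15), it suffices to defeat any algorithm that makes $\mathsf N\le b(L-1)/2$ queries. Queries at the origin or to zero components carry no information. By homogeneity, we may assume that every query is made at a unit vector and to one of the $b$ functions in (6).

Fix the spaces $E_j$, each of dimension $d'$. Draw their orthonormal frames independently and uniformly. Consider the following simulated oracle. It starts by revealing layer zero, which determines $x_0$, and sets $k=1$ and $J=\emptyset$. On a query $(i,x)$, it does the following.

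1. It reveals $u_{k,i}$.
2. It answers using $f_i$ with all unrevealed vectors replaced by zero.
3. It adds $i$ to $J$. If now $|J|>b/2$, it reveals the rest of layer $k$, increases $k$ by one and resets $J$ to $\emptyset$.

Each increase of $k$ takes more than $b/2$ queries. Hence $k\le L-1$ throughout, and no vector of layer $L$ is revealed.

In the simulation, every query and the final output are functions of the algorithm's random bits and the vectors already revealed. So is the choice of which vector to reveal next. Conditionally on this information, each unrevealed $u_{l,j}$ is uniform on the unit sphere of a subspace of dimension at least $d'-L$. For the current query or output $x$, Markov's inequality gives

$$P\big(|u_{l,j}^Tx|\ge\theta\big)\le\frac1{\theta^2(d'-L)}.$$

Take $d'\ge L+10(\mathsf N+1)b(L+1)/\theta^2$. By a union bound, with probability at least $9/10$ none of these events occurs.

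In that case Lemma 8 shows, by induction on the queries, that the simulated answers equal the true ones. The output then has $|z_{L,j}|<\theta$ for all $j$ and is not a solution. Averaging over the frames yields a fixed instance on which the success probability is at most $1/10$.

**Deterministic algorithms.** The case $n=1$ follows from the first part with $\kappa=1$, so let $n\ge2$. Use (7) with $b=1$ and $h=h_0$, in dimension $d\ge(n+1)L+2$. Write $u_l=u_{l,1}$, and fix $u_0=x_0$ and $\beta_{0,i}=1$.

By padding, we may assume that the algorithm makes exactly $L\lfloor n/2\rfloor$ queries. Divide them into $L$ phases of equal length. During phase $k$, the vectors and coefficients of layers below $k$ are already fixed. Answer each query $(i,x)$ as if $u_l=0$ for $l\ge k$ and $\beta_{k,i}=0$.

Let $I_k$ be the set of indices queried in phase $k$. At the end of the phase, set

$$\beta_{k,i}=\begin{cases}0&\text{if }i\in I_k,\\ n/(n-|I_k|)&\text{otherwise.}\end{cases}$$

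These coefficients lie in $[0,2]$ and average to one. Choose a unit vector $u_k$ orthogonal to $u_0,\ldots,u_{k-1}$ and to all queries so far. For $k=L$, make it orthogonal to the output as well.

A query $(i,x)$ in phase $k$ now has $z_l=0$ for all $l\ge k$. Near $\pm x$, we therefore have $Q_l=0$ for $l\ge k$ and $\gamma_l=0$ for $l>k$. Since also $\beta_{k,i}=0$, every answer agrees with the completed instance. The output has $z_L=0$ and is not a solution. By (14), $L\lfloor n/2\rfloor\ge cn/\epsilon^2$. ∎

### Proof of Theorem 1

The lower bounds follow from Theorem 9. The randomized upper bound follows from Lemma 2 and Theorem 5.

For the deterministic upper bound, run SCI-PI until $\|R(x)\|\le\epsilon$. Before it stops, $\nabla f(x)\ne0$, so the next iterate $x^+$ is defined. Convexity and $\|\nabla f(x)\|\le1$ give

$$f(x^+)-f(x)\ge\|\nabla f(x)\|-\lambda(x)=\frac{\|R(x)\|^2}{\|\nabla f(x)\|+\lambda(x)}>\frac{\epsilon^2}2.$$

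Since $0\le f\le1/2$ on the sphere, SCI-PI returns an $(\epsilon,0)$-solution after at most $1+\epsilon^{-2}$ full gradients. ∎

### Proof of Theorem 10

Let $u\in\mathbb R^d$ collect the logarithms of the entries of $W$ and $H$. Define

$$F(u)=D_{KL}(V\|WH/Z)=\sum_{ij}V_{ij}\log V_{ij}+\log Z-\sum_{ij}V_{ij}\log(WH)_{ij}\ge0.$$

Normalizing $W$ changes neither $F$ nor any $\sigma_{ij}$. When $Z=1$, we have $\nabla F=q-\sum_{ij}V_{ij}\sigma_{ij}$, so $\operatorname{Res}=\|\nabla F\|_1$. Put $\eta=\epsilon/8$ and $e_t=\hat g_t-\nabla F(u_t)$.

**Descent.** Let $\|v\|_\infty\le\eta$. The second derivative of $\log Z$ along $v$ is the variance of a random variable bounded in absolute value by $2\eta$, so it is at most $4\eta^2$. Each $\log(WH)_{ij}$ is convex in $u$. Hence

$$F(u+v)\le F(u)+\nabla F(u)^Tv+2\eta^2.$$

Taking $v=-\eta\operatorname{sign}\hat g_t$ gives

$$F(u_{t+1})\le F(u_t)-\eta\|\hat g_t\|_1+\eta\|e_t\|_1+2\eta^2.\tag{16}$$

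**Estimation error.** For this step, let the iteration run for all $T$ rounds regardless of the stopping test. Each $\sigma_{ij}$ is nonnegative and has $\ell_1$ norm two. An update multiplies each of its entries by a factor in $[e^{-4\eta},e^{4\eta}]$. Since $e^{\epsilon/2}-1\le\epsilon$,

$$\|\sigma_{ij}(u_{t+1})-\sigma_{ij}(u_t)\|_1\le2\epsilon.$$

Fix $t$ and $\zeta\in\{-1,1\}^d$. Then $\zeta^Te_t$ is a sum of martingale differences, one for each sample drawn so far in the current epoch.

If $B<n$, there are $B$ restart terms, each with conditional range of length at most $4/B$. If $B=n$, there are none. There are at most $ms$ inner terms, each with conditional range of length at most $4\epsilon/s$. The sum of the squared lengths is at most

$$\frac{16}B\mathbf 1\{B<n\}+\frac{16\epsilon^2m}s\le\frac{32\epsilon^2}A.$$

The Azuma–Hoeffding inequality gives

$$P(\zeta^Te_t>\epsilon/4)\le e^{-A/256}=e^{-d}\alpha/T.$$

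Take a union bound over $t$ and the $2^d$ sign vectors. With probability at least $1-\alpha$, we have $\|e_t\|_1\le\epsilon/4$ for all $t<T$.

**Termination.** On this event, (16) shows that every update decreases $F$ by at least $\eta\epsilon/2-2\eta^2=\epsilon^2/32$. Since $T\epsilon^2/32>\Delta\ge F(u_0)$, the algorithm stops within $T$ rounds. At that time,

$$\operatorname{Res}\le\|\hat g_t\|_1+\|e_t\|_1\le\epsilon.$$

**Cost.** An alias table for sampling from $V$ takes $O(n)$ operations to build and $O(1)$ per draw. Each evaluation of $\sigma_{ij}$ costs $O(K)$. Since $m\le\lceil\sqrt{\epsilon^{-2}+1}\rceil\le T$, (3) bounds the number of evaluations by

$$O\big(T\min\{n,\sqrt{n\bar d},\bar d/\epsilon\}\big).$$

The remaining work is $O(d)$ per round. We have $d\le\bar d$, and $d\le2nK$ because $V$ has no zero rows or columns. Thus $d\le2K\min\{n,\sqrt{n\bar d},\bar d/\epsilon\}$, and this work is absorbed in the stated bound. ∎
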